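\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Convergence Rates and the Gain of Update Aware Scheduling in Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning (FL) with $M$ devices, $\mu$-strongly convex losses, and stochastic gradients with second moment at most $G^2$. In each of $T$ rounds, every device takes $\tau$ local steps, and the uplink carries $K$ packets, each holding a random fraction $\rho$ of the entries of a vector. The convergence bound of Amiri, G\"und\"uz, Kulkarni and Poor for this model has an error floor, and it treats only uniformly random scheduling. We give a scheme with mean squared error of order
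\[
\frac{G^2}{\mu^2}\Big(\frac1{\tau T}+\frac1{T^2}+\frac{\min\{M,K\rho T\}}{(K\rho T)^2}\Big),
\]
for any data distribution and without a smoothness constant. We then show that scheduling devices in proportion to the norms of their updates replaces $G$ in the last term by the mean norm of the local gradients at the optimum plus an initial distance term, at the cost of a factor $\log M$. Converse results for zero-respecting schemes show that the first rate is optimal, and that the second is optimal up to this factor when $K\rho\le1$. They also show that every scheme whose schedule ignores the updates can be worse by a factor of order $M/\log M$. The results extend to fading channels, where $\rho$ is random.
\end{abstract}

\section{Introduction}

Federated learning (FL) lets wireless devices train a common model through a parameter server (PS) while keeping their data \cite{McMahan}. A model is usually much larger than what the uplink can carry in one round. The PS must therefore select a few devices, and these must compress what they send. It is natural to favor the devices with the largest updates, and to ask how much this can gain.

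Amiri, G\"und\"uz, Kulkarni and Poor \cite{Amiri} proposed such update aware policies and demonstrated their value experimentally. Their main result \cite[Theorem~1]{Amiri}, which builds on \cite{Li}, bounds the squared distance to the optimum for federated averaging with random sparsification. It uses only strong convexity and a bound on the stochastic gradients. However, the bound does not tend to zero when the data is heterogeneous and $\tau>1$. It also assumes uniformly random scheduling, so it cannot exhibit a benefit of update awareness.

Sharper results are known in several related settings. For smooth losses, accelerated rates with compression are obtained in \cite{He,Tamuna}; these deteriorate as the smoothness constant grows. Without smoothness, the communication sliding method of \cite{LanLeeZhou} reaches accuracy $\epsilon$ on strongly convex problems with $O(\epsilon^{-1/2})$ rounds and $O(\epsilon^{-1})$ local steps, and this number of rounds is optimal \cite{Arjevani}. Random activation is added in \cite{LanZhou}, and a related method for convex FL is given in \cite{FedMLS}. These sliding methods send uncompressed vectors. With exact proximal steps, the optimal dependence on $M$ for one uncompressed message per round is determined in \cite{Woodworth}. In \cite{SMPM}, an $O(1/T^2)$ rate is proved for proximal steps under any fixed sampling distribution, and the method is applied to random sparsification. For nonsmooth convex losses and worst-case contractive compressors, \cite{SafeEF} gives rates whose leading term depends on the compression level. Norm-based random scheduling is studied in \cite{Ren,Chen}, where it reduces the variance constant of stochastic gradient descent (SGD).

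In this paper, we determine the optimal rate in the setting of \cite[Theorem~1]{Amiri}, with scheduling, sparsification, fading and finitely many local steps all present. We further prove that update aware scheduling improves the order of the worst-case error in $M$, even against the best algorithm whose schedule ignores the updates.

Our scheme uses several known ideas. These are primal-dual extrapolation \cite{ChambollePock}, sliding \cite{LanLeeZhou}, a pull toward past iterates \cite{Alacaoglu,Beznosikov}, and compression of differences \cite{Diana}. Sampling in proportion to a difference, combined with a non-Euclidean dual step, was introduced for matrix games in \cite{Carmon}. There the reference point is evaluated exactly. Here the PS sees only sparsified packets, and Lemma~\ref{lem:track} shows that the same packets can both estimate the dual variables and maintain the reference point. Our converse adapts the chain constructions of \cite{Nesterov,Arjevani,Woodworth,He}.

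\textit{Notation}: We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_\Theta$ for projection onto $\Theta$. For block vectors $u=(u_1,\dots,u_M)$ and $v=(v_1,\dots,v_M)$ with blocks in $\R^d$, we set
\[
\bar v=\frac1M\sum_m v_m,\qquad \langle u,v\rangle_M=\frac1M\sum_m\langle u_m,v_m\rangle,\qquad \|v\|_{(r)}=\Big(\frac1M\sum_m\|v_m\|^r\Big)^{1/r}.
\]
For $1\le r\le r'$, we have $\|v\|_{(r)}\le\|v\|_{(r')}\le M^{1/r-1/r'}\|v\|_{(r)}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

\section{System Model}

The goal of the $M\ge2$ devices is to minimize
\[
F(\theta)=\frac1M\sum_{m=1}^M F_m(\theta)
\]
over a closed convex set $\Theta\subseteq\R^d$, where $F_m$ is the differentiable loss of device $m$. We place the origin at the initial model, so that $\theta(0)=0\in\Theta$.

\subsection{FL System}

At the start of round $t=1,\dots,T$, the PS broadcasts its model $\theta(t-1)$ without error. As in \cite[Section~IV]{Amiri}, every device evaluates $\tau$ stochastic gradients per round. Each gradient $\nabla F_m(z,\xi)$ uses a fresh sample $\xi$ and has mean $\nabla F_m(z)$. A device may report a constant number of scalars to the PS before scheduling. As in \cite{Amiri}, these reports are not charged to the uplink.

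\subsection{Wireless Medium}

In round $t$ the uplink carries $K\le M$ packets, and the scheduler assigns packet $k$ to a device $m_k$. To send a vector $v$, this device transmits $P_kv$, where the diagonal matrix $P_k$ keeps $\rho(t)d$ uniformly chosen entries. The patterns are drawn independently across packets and rounds. As in the proof of \cite[Theorem~1]{Amiri}, we neglect the rounding of the retained entries.

Because of fading, the fractions $\rho(t)\in[0,1]$ are independent and identically distributed, with mean $\bar\rho>0$. We take $\rho(t)$ to be independent of the past and of the current assignment. The analysis in \cite{Amiri} gives the packets to $K$ distinct devices. We also allow a device to receive several packets, which makes no difference for $K=1$.

The channel enters our results through
\begin{equation}\label{eq:s}
s=\Big(\frac1{K\bar\rho}+\frac{\operatorname{Var}\rho(t)}{\bar\rho^2}\Big)^{-1},\qquad S=sT,\qquad S_0=K\bar\rho T.
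\end{equation}
Thus $S_0$ is the expected total uplink traffic, measured in full vectors. If $\rho(t)$ is constant, then $S=S_0$. If $K\rho(t)\le1$ always, then $\operatorname{Var}\rho(t)\le\bar\rho/K$, so $S_0/2\le S\le S_0$.

\section{Dual Tracking (DT) Scheme}

Device $m$ keeps its own model $x_m$, together with a dual variable $y_m$ that drives $x_m$ toward $\theta$. The PS needs only the average $\bar y$. It estimates this average from sparsified differences between $y_m$ and a reference vector $w_m$, which both ends can compute.

Fix an exponent $r\in(1,2]$ and set
\[
\lambda=\frac\mu2,\quad N_t=1+\frac{t(t+1)}2,\quad \beta=\frac{s}{4M},\quad b=\max\Big\{\beta,\frac1T\Big\},\quad \alpha=\frac{18}\mu,\quad \kappa=\frac{48}{\mu sb},
\]
\begin{equation}\label{eq:psi}
\psi(y)=\frac\alpha2\|y\|_{(2)}^2+\frac{\kappa}{2(r-1)}\|y\|_{(r)}^2 .
\end{equation}
All vectors are zero at time $0$. We write
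\[
c_m(t)=\theta(t)-x_m(t),\qquad e_m(t)=t\big(c_m(t)-c_m(t-1)\big).
\]
Round $t$ has four steps.

\textit{1) Dual update.} Device $m$ computes
\begin{align}
u_m(t)&=\frac{u_m(t-1)+b\,\tilde u_m(t-1)+t\,c_m(t-1)+e_m(t-1)}{1+b},\label{eq:u}\\
\tilde u_m(t)&=(1-\beta)\tilde u_m(t-1)+\beta u_m(t).\nonumber
\end{align}
The dual variables are $y(t)=\arg\max_y\{\langle u(t),y\rangle_M-\psi(y)\}$. Since $\psi$ depends only on the block norms, $y_m(t)$ is a multiple of $u_m(t)$. The PS computes the multipliers from the reported norms $\|u_m(t)\|$ and returns them. For $r=2$, we have $y_m(t)=u_m(t)/(\alpha+\kappa)$, and no report is needed.

\textit{2) Transmission.} The update of device $m$ is $v_m(t)=y_m(t)-w_m(t-1)$. Each packet goes to device $m$ with a probability $\pi_m$ specified in Section~\ref{sec:policies}. The device and the PS form
\begin{equation}\label{eq:w}
\hat v_m(t)=\frac1{K\bar\rho\,\pi_m}\sum_{k:\,m_k=m}P_kv_m(t),\qquad w_m(t)=w_m(t-1)+\beta\hat v_m(t),
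\end{equation}
where $\hat v_m(t)=0$ for an unscheduled device.

\textit{3) Global update.} With $\hat y(t)=\frac1M\sum_m(w_m(t-1)+\hat v_m(t))$, the PS sets
\begin{equation}\label{eq:theta}
\theta(t)=\Pi_\Theta\Big(\frac{N_{t-1}\theta(t-1)-(t/\lambda)\hat y(t)}{N_t}\Big).
\end{equation}

\textit{4) Local steps.} Let $J_i=\tau N_{t-1}+it$. Device $m$ starts from $z^0=z_m(t-1)$ and computes, for $i\in[\tau]$,
\begin{equation}\label{eq:local}
g^i=\nabla F_m(z^{i-1},\xi^i)-\lambda z^{i-1},\qquad
z^i=\Pi_\Theta\Big(\frac{N_{t-1}x_m(t-1)+J_{i+1}z^{i-1}-(t/\lambda)(g^i-y_m(t))}{N_{t-1}+J_{i+1}}\Big).
\end{equation}
It stores $z_m(t)=z^\tau$ and $x_m(t)=\frac1\tau\sum_{i=1}^\tau z^i$.

Each device stores a constant number of vectors, and the PS stores only $\theta$ and $\bar w$. The only property of the losses that the scheme needs to know is $\mu$.

\section{Device Scheduling Policies}\label{sec:policies}

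\subsection{Uniform Scheduling Policy}

The devices $m_1,\dots,m_K$ are drawn uniformly without replacement, so $\pi_m=1/M$. This is the policy assumed in \cite[Theorem~1]{Amiri}. We use it with $r=2$.

\subsection{Proportional $l_2$-Norm (PN2) Scheduling Policy}

Every device reports $\|v_m(t)\|$, and the PS draws $m_1,\dots,m_K$ independently with
\[
\pi_m=\frac{\|v_m(t)\|}{\sum_j\|v_j(t)\|}.
\]
Nothing is sent if all updates vanish. PN2 is a randomized counterpart of the BN2 policy of \cite{Amiri}. We use it with any $r\in(1,2]$.

\section{Convergence Analysis}

We first collect the assumptions and the properties of the two policies. We then state the convergence result and its converse, which are proved in the appendices.

\subsection{Preliminaries}

\begin{lemma}\label{lem:var}
Under either policy, conditionally on the first $t-1$ rounds, $v=v(t)$ and $\hat v=\hat v(t)$ satisfy
\[
\E\hat v=v,\qquad \E\|\hat y(t)-\bar y(t)\|^2\le\frac1s\|v\|_{(r)}^2,\qquad \E\|\hat v-v\|_{(2)}^2\le\frac Ms\|v\|_{(r)}^2 .
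\]
\end{lemma}

\begin{proof}
The vector $v$ is determined by the first $t-1$ rounds, and we may assume $v\neq0$. Let $V=\sum_{m:\pi_m>0}\|v_m\|^2/(M^2\pi_m)$. This equals $\|v\|_{(2)}^2$ under uniform scheduling and $\|v\|_{(1)}^2$ under PN2. In both cases, $\|\bar v\|^2\le V\le\|v\|_{(r)}^2$ and $\|v\|_{(2)}^2\le MV$.

Let $Y_k$ have block $m_k$ equal to $P_kv_{m_k}/(\bar\rho\pi_{m_k})$, and all other blocks zero. Then $\hat v=\frac1K\sum_kY_k$. Given $\rho(t)$ and the assignment, the $P_k$ are independent projections with mean $\rho(t)I$. Hence
\[
\E Y_k=v,\qquad \E\|Y_k\|_{(2)}^2=M\,\E\|\bar Y_k\|^2=MV/\bar\rho .
\]
With $\chi=\E[\rho(t)^2]/\bar\rho^2$, we also have, for $k\ne l$,
\[
\E\langle\bar Y_k,\bar Y_l\rangle\le\chi\|\bar v\|^2,\qquad \E\langle Y_k,Y_l\rangle_M\le\chi\|v\|_{(2)}^2 .
\]
Indeed, both are equalities under PN2. Under uniform scheduling, the left sides are $\chi(M\|\bar v\|^2-\|v\|_{(2)}^2)/(M-1)$ and $0$.

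Expanding the squares, the two variances are at most $V/(K\bar\rho)+(\chi-1)\|\bar v\|^2$ and $MV/(K\bar\rho)+(\chi-1)\|v\|_{(2)}^2$. The lemma follows from \eqref{eq:s}.
\end{proof}

\begin{assumption}\label{as:sc}
Each $F_m$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:G}
$\E_\xi\|\nabla F_m(\theta,\xi)\|^2\le G^2$ for all $m\in[M]$ and $\theta\in\Theta$.
\end{assumption}

These correspond to Assumptions 2 and 3 of \cite{Amiri}. Let $\theta^*$ minimize $F$ over $\Theta$. We introduced $\Theta$ because a strongly convex function cannot have bounded gradients on all of $\R^d$. Our proof uses Assumption~\ref{as:G} only at $\theta^*$ and at the points where gradients are evaluated. It therefore also covers $\Theta=\R^d$ when the bound is imposed along the iterates, as in \cite{Amiri}, and at $\theta^*$.

For $1\le r\le2$, define
\begin{equation}\label{eq:zeta}
\zeta_r=\Big(\frac1M\sum_m\|\nabla F_m(\theta^*)\|^r\Big)^{1/r}+\mu\|\theta(0)-\theta^*\| .
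\end{equation}
Strong convexity and the optimality of $\theta^*$ give $\mu\|\theta^*\|^2\le\langle\nabla F(0),-\theta^*\rangle\le G\|\theta^*\|$. Hence $\zeta_1\le\zeta_r\le\zeta_2\le2G$. When the large gradients at $\theta^*$ belong to a few devices, $\zeta_1^2$ can be of order $\zeta_2^2/M$.

\subsection{Convergence Result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sc} and~\ref{as:G} hold. Run DT with uniform scheduling and $r=2$, or with PN2 scheduling and any $r\in(1,2]$. Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\E\|\theta(T)-\theta^*\|^2\le\frac1{\mu^2}\left(\frac{96\,G^2}{\tau T}+\frac{150\,\zeta_2^2}{T^2}+\frac{384\,\zeta_r^2}{r-1}\cdot\frac{\min\{4M,S\}}{S^2}\right),
\end{equation}
where the expectation is over the samples, the scheduling, the sparsity patterns and the fading.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:l1}
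With PN2 and $r=r_M\triangleq1+1/(1+\ln M)$,
\[
\E\|\theta(T)-\theta^*\|^2\lesssim\frac1{\mu^2}\left(\frac{G^2}{\tau T}+\frac{\zeta_2^2}{T^2}+(1+\ln M)\,\zeta_1^2\,\frac{\min\{M,S\}}{S^2}\right).
\]
If $F$ is $L$-smooth and $\nabla F(\theta^*)=0$, then this bound and \eqref{eq:main}, multiplied by $L/2$, also bound $\E F(\theta(T))-F(\theta^*)$.
\end{corollary}

\begin{proof}
We have $\zeta_{r_M}\le M^{1/(2+\ln M)}\zeta_1\le3\zeta_1$. For the second claim, use $F(\theta)-F(\theta^*)\le\frac L2\|\theta-\theta^*\|^2$.
\end{proof}

\begin{remark}
Let $\Gamma=\min F-\frac1M\sum_m\min F_m$. In the notation of \cite[Theorem~1]{Amiri}, the bound there is a weighted average of $\|\theta(0)-\theta^*\|^2$ and the ratios $B(i)/(1-A(i))$. Each ratio is at least $2(\tau-1)\Gamma/(\mu\tau)$, whatever the learning rates. The bound \eqref{eq:main} has no such floor. Its leading term decreases in proportion to $1/\tau$ and does not depend on $K$, $M$ or the channel.
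\end{remark}

\begin{remark}
No analysis of the algorithm in \cite{Amiri} can give \eqref{eq:main}. Take $M$ even, a constant $\rho\le1/2$, and $R=G/(2\mu)$. Let $F_m(\theta)=\frac\mu2\|\theta-o_m\|^2$, where $o_m=(\pm R,0,\dots,0)$ with each sign used equally often, and start at $(R,0,\dots,0)$. For the learning rates allowed in \cite{Amiri}, the local updates are $-\gamma_t(\theta(t)-o_m)$ with $\gamma_t\in[0,1]$, and all gradients have norm at most $G$. The mean squared error $E_t$ obeys
\[
E_{t+1}\ge(1-\gamma_t\rho)^2E_t+\gamma_t^2\rho(1-\rho)R^2/K .
\]
Minimizing over $\gamma_t$ gives $1/E_{t+1}\le1/E_t+2K\rho/R^2$. Thus $E_T\ge R^2/(1+2K\rho T)$ for every $\tau$. For large $T$, the ratio of this bound to \eqref{eq:main} is of order $\tau/(K\rho)$.
\end{remark}

\subsection{Converse Result}

We consider \textit{zero-respecting} schemes. A coordinate becomes \textit{known} to the PS when it is nonzero in a received packet, and it is known to every device from the next round on. A device also knows each coordinate that is nonzero in a gradient it has evaluated. In a zero-respecting scheme, query points, transmitted vectors and the output $\theta(T)$ are supported on the coordinates known to the node that forms them.

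Subject to this rule, all decisions, including the schedule, may depend on the entire problem instance and on all past events. They may not depend on sparsity patterns that have yet to be drawn. A scheme is \textit{update blind} if the joint law of its assignments and the fractions $\rho(t)$ does not depend on the instance. Uniform, round-robin and best-channel scheduling are update blind.

Let $\mathcal P$ be the class of instances satisfying Assumptions~\ref{as:sc} and~\ref{as:G} with $\Theta=\{\theta:\|\theta\|\le G/(2\mu)\}$. Let $\mathcal P(r,H)$ be the subclass with $\zeta_r\le H$. On these classes, DT and federated averaging are both zero-respecting.

\begin{theorem}\label{thm:converse}
Let $1\le r\le2$, $0<H\le G$, $S_0\ge1$ and $d\ge2\tau T+5S_0$. For every zero-respecting scheme, there is an instance in $\mathcal P(r,H)$, with smooth losses and exact gradients, on which
\begin{equation}\label{eq:lower}
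\E\|\theta(T)-\theta^*\|^2\gtrsim\frac1{\mu^2}\left(\min\Big\{H^2,\frac{G^2}{\tau T}\Big\}+\frac{H^2}{T^2}+H^2\frac{\min\{M,S_0\}}{S_0^2}\right).
\end{equation}
If the scheme is update blind and $S_0\ge M$, there is also such an instance on which
\begin{equation}\label{eq:blind}
\E\|\theta(T)-\theta^*\|^2\gtrsim\Lambda\,\frac{MH^2}{\mu^2S_0^2},\qquad \Lambda\triangleq\min\{G/H,\,M^{1/r}\}^{2-r}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

By the \textit{minimax error} on a class, we mean the smallest worst-case value of $\E\|\theta(T)-\theta^*\|^2$ among zero-respecting schemes.

\begin{corollary}\label{cor:minimax}
Assume the conditions of Theorem~\ref{thm:converse}.

(a) If $\rho(t)$ is constant, or if $K\rho(t)\le1$ always, the minimax error on $\mathcal P$ is of order
\[
\frac{G^2}{\mu^2}\Big(\frac1{\tau T}+\frac1{T^2}+\frac{\min\{M,S_0\}}{S_0^2}\Big).
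\]

(b) Suppose that $K\rho(t)\le1$ always and that $S_0\ge M$. Put
\[
\mathcal E(x)=\frac1{\mu^2}\min\Big\{H^2,\ \frac{G^2}{\tau T}+x\frac{MH^2}{S_0^2}\Big\},\qquad C_r=\min\Big\{\frac1{r-1},\,1+\ln M\Big\}.
\]
Up to absolute constants, the minimax error on $\mathcal P(r,H)$ lies between $\mathcal E(1)$ and $\mathcal E(C_r)$. Among update blind schemes, it is of order $\mathcal E(\Lambda)$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:converse}, with $H=G$ in (a). In both parts $S\asymp S_0$, so the upper bound in (a) follows from \eqref{eq:main} with $r=2$ and $\zeta_2\le2G$.

In (b), the output $\theta(0)$ has error at most $H^2/\mu^2$. Since $\|\nabla F_m(\theta^*)\|\le\min\{G,M^{1/r}H\}$, we have $\frac1M\sum_m\|\nabla F_m(\theta^*)\|^2\le\Lambda H^2$, and so $\zeta_2^2\le4\Lambda H^2$. As $\Lambda\le M$ and $S_0\le T$, this gives $\zeta_2^2/T^2\le4MH^2/S_0^2$. By \eqref{eq:main}, uniform scheduling now achieves $\mathcal E(\Lambda)$, and PN2 with exponent $\max\{r,r_M\}$ achieves $\mathcal E(C_r)$.
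\end{proof}

\begin{remark}
Corollary~\ref{cor:minimax} identifies when update awareness pays. If only $G$ is prescribed, uniform scheduling is already optimal in the worst case. If the mean gradient norm is much smaller than $G$, it is not. For $r=1$, $G=MH$ and $\tau\ge MS_0^2/T$, every update blind scheme has a worst-case error at least of order $M/\log M$ times that of DT with PN2. This holds already for $K=1$, and PN2 needs to know neither $H$ nor which devices have the large gradients. For fixed $\tau$ and $T\to\infty$, the local computation term dominates under either policy.
\end{remark}

\section{Conclusions}

We have found the optimal convergence rate of FL over a sparsified fading uplink under strong convexity and bounded gradients. Scheduling and sparsification cost only a term of order $1/T^2$. Update aware scheduling can reduce this term by a factor of order $M/\log M$ relative to every update blind scheme.

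The results have limits. DT requires the devices to keep state between rounds. The converse concerns zero-respecting schemes in large dimension. Its instances have large smoothness constants, and methods that exploit smoothness \cite{He,Tamuna} can be faster when that constant is moderate. We have not analyzed the deterministic top-$K$ rules or the D-SGD quantizer of \cite{Amiri}, and we leave open whether the factor $\log M$ at $r=1$ is necessary.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We define the optimal dual variables, and an auxiliary sequence with $\tilde y(0)=0$, by
\[
y_m^*=\nabla F_m(\theta^*)-\lambda\theta^*,\qquad \tilde y(t)=(1-\beta)\tilde y(t-1)+\beta y(t).
\]
Note that $\beta\le1/4$, because $s\le K\le M$. The map $u(t)\mapsto y(t)$ is Lipschitz, since $\psi$ is strongly convex. Lemma~\ref{lem:var} and induction then show that all iterates have finite second moments. The next two lemmas bound
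\[
X=\sum_{t=1}^Tt\,\langle c(t),y(t)-y^*\rangle_M
\]
from above and from below.

\begin{lemma}\label{lem:primal}
We have
\[
\frac{\mu T^2}8\E\|\theta(T)-\theta^*\|^2+\E X\le\frac{3\mu}4\|\theta^*\|^2+\frac{12G^2T}{\mu\tau}+\sum_{t=1}^T\E\Big[\frac6{\mu s}\|v(t)\|_{(r)}^2-\frac\mu{36}\|e(t)\|_{(2)}^2\Big].
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:primal}.
\end{proof}

\begin{lemma}\label{lem:dual}
On every sample path,
\[
X\ge-2\psi(y^*)+\sum_{t=1}^T\Big[\frac{24}{\mu s}\|y(t)-\tilde y(t-1)\|_{(r)}^2-\frac\mu{36}\|e(t)\|_{(2)}^2\Big].
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\begin{lemma}\label{lem:track}
We have $\sum_{t=1}^T\E\|v(t)\|_{(r)}^2\le4\sum_{t=1}^T\E\|y(t)-\tilde y(t-1)\|_{(r)}^2$.
\end{lemma}

\begin{proof}
Let $\Delta(t)=w(t)-\tilde y(t)$. By \eqref{eq:w},
\[
\Delta(t)=(1-\beta)\Delta(t-1)+\beta\big(\hat v(t)-v(t)\big).
\]
The last term has conditional mean zero. Lemma~\ref{lem:var} and $\beta M/s=1/4$ give
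\[
\E\|\Delta(t)\|_{(2)}^2\le(1-\beta)\E\|\Delta(t-1)\|_{(2)}^2+\frac\beta4\E\|v(t)\|_{(r)}^2 .
\]
Summing over $t$, with $\Delta(0)=0$, yields $\sum_t\E\|\Delta(t-1)\|_{(2)}^2\le\frac14\sum_t\E\|v(t)\|_{(r)}^2$. Since $v(t)=y(t)-\tilde y(t-1)-\Delta(t-1)$ and $\|\cdot\|_{(r)}\le\|\cdot\|_{(2)}$, it follows that
\[
\sum_t\E\|v(t)\|_{(r)}^2\le2\sum_t\E\|y(t)-\tilde y(t-1)\|_{(r)}^2+\frac12\sum_t\E\|v(t)\|_{(r)}^2 .
\]
Rearranging proves the lemma.
\end{proof}

Insert Lemma~\ref{lem:dual} into Lemma~\ref{lem:primal}. The terms in $e(t)$ cancel, and Lemma~\ref{lem:track} absorbs the terms in $v(t)$. This leaves
\[
\frac{\mu T^2}8\E\|\theta(T)-\theta^*\|^2\le\frac{3\mu}4\|\theta^*\|^2+\frac{12G^2T}{\mu\tau}+\frac{18}\mu\|y^*\|_{(2)}^2+\frac{48\,\|y^*\|_{(r)}^2}{\mu sb(r-1)} .
\]
By \eqref{eq:zeta}, we have $\mu\|\theta^*\|\le\zeta_2$, $\|y^*\|_{(2)}\le\zeta_2$ and $\|y^*\|_{(r)}\le\zeta_r$. Also, $1/(sb)=T^2\min\{4M,S\}/S^2$. Multiplying by $8/(\mu T^2)$ gives \eqref{eq:main}.

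\section{Proof of Lemma~\ref{lem:primal}}\label{app:primal}

Fix $t$ and write $N=N_{t-1}$. Then $N_t=N+t$ and $t^2\le3N$. We repeatedly use
\begin{equation}\label{eq:three}
2\langle x-x',x-\theta^*\rangle=\|x-\theta^*\|^2-\|x'-\theta^*\|^2+\|x-x'\|^2 .
\end{equation}
For a sequence $x(\cdot)$ in $\R^d$, let $Q_t[x]=\frac{\lambda N_t}2\|x(t)-\theta^*\|^2$.

We first consider the PS. The projection in \eqref{eq:theta} and the optimality of $\theta^*$ give
\[
\big\langle t(\hat y(t)+\lambda\theta(t))+\lambda N(\theta(t)-\theta(t-1)),\,\theta(t)-\theta^*\big\rangle\le0\le t\langle\bar y^*+\lambda\theta^*,\theta(t)-\theta^*\rangle .
\]
Subtract, apply \eqref{eq:three}, and drop a term $\frac{\lambda t}2\|\theta(t)-\theta^*\|^2$. We obtain
\[
t\langle\hat y(t)-\bar y^*,\theta(t)-\theta^*\rangle+Q_t[\theta]-Q_{t-1}[\theta]+\frac{\lambda N}2\|\theta(t)-\theta(t-1)\|^2\le0 .
\]
Let $\varepsilon=\hat y(t)-\bar y(t)$. By Lemma~\ref{lem:var}, $\E\langle\varepsilon,\theta(t-1)-\theta^*\rangle=0$. Moreover,
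\[
t\langle\varepsilon,\theta(t)-\theta(t-1)\rangle\ge-\frac{t^2}{\lambda N}\|\varepsilon\|^2-\frac{\lambda N}4\|\theta(t)-\theta(t-1)\|^2 .
\]
Using $t^2/(\lambda N)\le6/\mu$ and the variance bound of Lemma~\ref{lem:var}, we conclude that
\begin{equation}\label{eq:server}
\E\Big[t\langle\bar y(t)-\bar y^*,\theta(t)-\theta^*\rangle+Q_t[\theta]-Q_{t-1}[\theta]+\frac{\lambda N}4\|\theta(t)-\theta(t-1)\|^2\Big]\le\frac6{\mu s}\E\|v(t)\|_{(r)}^2 .
\end{equation}

Next we consider device $m$, and write $x'=x_m(t-1)$. The projection in \eqref{eq:local} gives
\begin{equation}\label{eq:opt}
\big\langle t(g^i-y_m(t))+\lambda N(z^i-x')+\lambda J_{i+1}(z^i-z^{i-1}),\,z^i-\theta^*\big\rangle\le0 .
\end{equation}
We have $g^i-y_m^*=Z-\lambda(z^{i-1}-\theta^*)$, where $Z=\nabla F_m(z^{i-1},\xi^i)-\nabla F_m(\theta^*)$. Assumption~\ref{as:sc} gives $\E_\xi\langle Z,z^{i-1}-\theta^*\rangle\ge2\lambda\|z^{i-1}-\theta^*\|^2$, and Assumption~\ref{as:G} gives $\E_\xi\|Z\|^2\le4G^2$. Therefore
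\[
\E_\xi\langle g^i-y_m^*,z^{i-1}-\theta^*\rangle\ge\lambda\|z^{i-1}-\theta^*\|^2,\qquad \E_\xi\|g^i-y_m^*\|^2\le4G^2 .
\]
Apply Young's inequality to $t\langle g^i-y_m^*,z^i-z^{i-1}\rangle$, and note that $2t^2/(\lambda J_{i+1})\le12/(\mu\tau)$. This yields
\[
t\,\E\langle g^i-y_m^*,z^i-\theta^*\rangle\ge\E\Big[\lambda t\|z^{i-1}-\theta^*\|^2-\frac{\lambda J_{i+1}}2\|z^i-z^{i-1}\|^2\Big]-\frac{12G^2}{\mu\tau}.
\]
We substitute this into \eqref{eq:opt}, and use \eqref{eq:three} together with $J_{i+1}=J_i+t=J_{i-1}+2t$. The result is
\begin{equation}\label{eq:inner}
\E\Big[\Phi(z^i)+\frac{\lambda J_i}2\|z^i-\theta^*\|^2-\frac{\lambda J_{i-1}}2\|z^{i-1}-\theta^*\|^2\Big]\le\frac{12G^2}{\mu\tau},
\end{equation}
where $\Phi$ is the convex function
\[
\Phi(z)=t\langle y_m^*-y_m(t),z-\theta^*\rangle+\frac{\lambda N_t}2\|z-\theta^*\|^2-\frac{\lambda N}2\|x'-\theta^*\|^2+\frac{\lambda N}2\|z-x'\|^2 .
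\]
Average \eqref{eq:inner} over $i\in[\tau]$. Since $J_0=\tau N_{t-1}$ and $J_\tau=\tau N_t$, Jensen's inequality gives
\begin{multline}\label{eq:device}
\E\Big[t\langle y_m^*-y_m(t),x_m(t)-\theta^*\rangle+Q_t[x_m]-Q_{t-1}[x_m]+Q_t[z_m]-Q_{t-1}[z_m]\\
+\frac{\lambda N}2\|x_m(t)-x_m(t-1)\|^2\Big]\le\frac{12G^2}{\mu\tau}.
\end{multline}

Finally, add \eqref{eq:server} to the average of \eqref{eq:device} over $m$. The inner products combine into $t\langle c(t),y(t)-y^*\rangle_M$. Since $\|x-x'\|^2\le\frac32\|x\|^2+3\|x'\|^2$ for any two vectors,
\[
\frac{\lambda N}4\|\theta(t)-\theta(t-1)\|^2+\frac{\lambda N}2\|x_m(t)-x_m(t-1)\|^2\ge\frac{\lambda N}6\|c_m(t)-c_m(t-1)\|^2\ge\frac\mu{36}\|e_m(t)\|^2 .
\]
Now sum over $t$. The terms $Q_0$ total $\frac{3\mu}4\|\theta^*\|^2$, and the terms $Q_T$ total at least $Q_T[\theta]\ge\frac{\mu T^2}8\|\theta(T)-\theta^*\|^2$. This proves Lemma~\ref{lem:primal}.

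\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

For $1<r\le2$, every $L_r$ norm satisfies
\[
\|f+g\|_{L_r}^2+\|f-g\|_{L_r}^2\ge2\|f\|_{L_r}^2+2(r-1)\|g\|_{L_r}^2
\]
by \cite{BCL}. Equivalently, half the squared norm is $(r-1)$-strongly convex with respect to that norm. The same holds for $\|\cdot\|_{(r)}$. Indeed, $\|v\|_{(r)}$ is a fixed multiple of the $L_r$ norm of $\langle v_m,\mathsf g\rangle$, where $m$ is uniform on $[M]$ and $\mathsf g$ is an independent standard Gaussian vector.

The function $\psi$ is differentiable. Taking gradients with respect to $\langle\cdot,\cdot\rangle_M$, we thus have
\begin{equation}\label{eq:breg}
D(y,y')\triangleq\psi(y)-\psi(y')-\langle\nabla\psi(y'),y-y'\rangle_M\ge\frac\alpha2\|y-y'\|_{(2)}^2+\frac\kappa2\|y-y'\|_{(r)}^2 .
\end{equation}
Let $D_t=D(y^*,y(t))$, so that $D_0=\psi(y^*)$. Because $u(j)=\nabla\psi(y(j))$ for all $j\ge0$,
\begin{equation}\label{eq:bregthree}
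\langle u(t)-u(j),y(t)-y^*\rangle_M=D_t-D_j+D(y(t),y(j)).
\end{equation}

Define $\omega_0^t=(1-\beta)^t$ and $\omega_j^t=\beta(1-\beta)^{t-j}$ for $1\le j\le t$. These weights sum to one, and $\tilde u(t)=\sum_j\omega_j^tu(j)$ and $\tilde y(t)=\sum_j\omega_j^ty(j)$. Put $\tilde D_t=\sum_j\omega_j^tD_j$, which satisfies $\tilde D_t-\tilde D_{t-1}=\beta(D_t-\tilde D_{t-1})$. Averaging \eqref{eq:bregthree} with the weights $\omega_j^{t-1}$, and using \eqref{eq:breg} and Jensen's inequality, we get
\begin{equation}\label{eq:anchor}
\langle u(t)-\tilde u(t-1),y(t)-y^*\rangle_M\ge\frac{\tilde D_t-\tilde D_{t-1}}\beta+\frac\kappa2\|y(t)-\tilde y(t-1)\|_{(r)}^2 .
\end{equation}

The update \eqref{eq:u} can be written as
\[
t\,c(t)=e(t)-e(t-1)+u(t)-u(t-1)+b\big(u(t)-\tilde u(t-1)\big).
\]
Take the inner product with $y(t)-y^*$, and apply \eqref{eq:bregthree} with $j=t-1$ and \eqref{eq:anchor}. By \eqref{eq:breg},
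\[
D(y(t),y(t-1))-\langle e(t-1),y(t)-y(t-1)\rangle_M\ge-\frac1{2\alpha}\|e(t-1)\|_{(2)}^2 .
\]
With $U_t=D_t+\langle e(t),y(t)-y^*\rangle_M+(b/\beta)\tilde D_t$, we therefore obtain
\begin{equation}\label{eq:dualstep}
t\langle c(t),y(t)-y^*\rangle_M\ge U_t-U_{t-1}-\frac1{2\alpha}\|e(t-1)\|_{(2)}^2+\frac{b\kappa}2\|y(t)-\tilde y(t-1)\|_{(r)}^2 .
\end{equation}

It remains to bound $U_T-U_0$. By \eqref{eq:breg}, $D_T+\langle e(T),y(T)-y^*\rangle_M\ge-\|e(T)\|_{(2)}^2/(2\alpha)$. Also, $\tilde D_T\ge(1-\beta)^TD_0$, so
\[
\frac b\beta(\tilde D_T-\tilde D_0)\ge-\frac b\beta\min\{1,\beta T\}D_0=-D_0 .
\]
Since $e(0)=0$, we have $U_T-U_0\ge-2\psi(y^*)-\|e(T)\|_{(2)}^2/(2\alpha)$. Summing \eqref{eq:dualstep} over $t$, with $1/(2\alpha)=\mu/36$ and $b\kappa/2=24/(\mu s)$, proves Lemma~\ref{lem:dual}.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

It suffices to prove each term of \eqref{eq:lower} on a separate instance. Every loss below is $\frac\mu2\|\theta\|^2$ plus a smooth convex function whose gradient has norm at most $G/2$. Hence Assumptions~\ref{as:sc} and~\ref{as:G} hold on $\Theta$.

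\subsection{Local Computation}

Let $\ell=2\tau T$, $g=\frac12\min\{G,H\sqrt\ell\}$ and $\delta=g/(2\mu\ell^2)$. Give every device the loss
\[
\frac\mu2\|\theta\|^2+g\max_p\Big\{-\sum_{i=1}^\ell p_i(\theta_i+\delta i)-\frac\delta2\|p\|^2\Big\},
\]
where $p$ ranges over the probability vectors on $[\ell]$. The maximizer $p(\theta)$ is unique and Lipschitz in $\theta$, and the gradient is $\mu\theta-g\,p(\theta)$. The optimality conditions for $p$ state that
\begin{equation}\label{eq:kkt}
p_i>0\quad\Longrightarrow\quad\theta_i+\delta(i+p_i)\le\theta_j+\delta(j+p_j)\quad\text{for all }j\in[\ell].
\end{equation}
Suppose that $\theta$ is supported on the first $h$ coordinates. Then \eqref{eq:kkt} with $j=h+1$ forces $p_i=0$ for $i\ge h+2$. Each query thus reveals at most one further coordinate, and the output is supported on the first $\tau T=\ell/2$ coordinates.

The unconstrained minimizer satisfies $\theta^*=(g/\mu)p(\theta^*)$, so it lies in $\Theta$. At this point, \eqref{eq:kkt} gives $\max_ip_i-\min_ip_i\le\mu\delta\ell/g=1/(2\ell)$. Every $p_i$ therefore lies in $[1/(2\ell),3/(2\ell)]$. It follows that $\zeta_r=\mu\|\theta^*\|\le3g/(2\sqrt\ell)\le H$, and that
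\[
\|\theta(T)-\theta^*\|^2\ge\frac\ell2\Big(\frac g{2\mu\ell}\Big)^2=\frac1{32\mu^2}\min\Big\{H^2,\frac{G^2}{2\tau T}\Big\}.
\]

\subsection{Communication}

Choose positive integers $k,n,\ell$ with $2kn\le M$ and $k\ell\le d$, and choose $2k$ disjoint groups of $n$ devices each. Set
\[
f=\frac{2kn}M,\qquad g=\frac13\min\{G,Hf^{-1/r}\},\qquad a=\frac{ng}{\mu M\ell^{3/2}},\qquad \phi(x)=\sqrt{x^2+\delta^2}-\delta .
\]
Arrange $k\ell$ coordinates into $k$ chains $\theta_{j,1},\dots,\theta_{j,\ell}$, and let $\theta_{j,0}$ denote the constant $a$. Link $i$ of chain $j$ is the function $(g/\sqrt\ell)\,\phi(\theta_{j,i}-\theta_{j,i-1})$.

Each chain is assigned two groups. The devices of one group own all its odd links, and those of the other own all its even links. The loss of a device is $\frac\mu2\|\theta\|^2$ plus the links that it owns, if any. These links share no coordinates, so the gradient of their sum has norm at most $g$. The global loss is
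\[
F(\theta)=\frac\mu2\|\theta\|^2+\mu a\ell\sum_{j=1}^k\sum_{i=1}^\ell\phi(\theta_{j,i}-\theta_{j,i-1}).
\]

For $\delta=0$, the minimizer has $\theta_{j,i}=a$ for all $j$ and $i$. To see this, take the subgradient $-(\ell-i+1)/\ell$ of $|\cdot|$ at link $i$. By uniform convergence and strong convexity, we can fix $\delta>0$ so small that every $\theta^*_{j,i}$ lies in $[a/2,3a/2]$. Then $\mu\|\theta^*\|\le\frac32\mu a\sqrt{k\ell}\le\frac34fg$. Hence $\theta^*\in\Theta$, and
\[
\zeta_r\le f^{1/r}g+2\mu\|\theta^*\|\le3f^{1/r}g\le H .
\]

Let $h_j$ be the largest index of chain $j$ known to the PS, initially zero. Since $\phi'(0)=0$, a query supported on indices at most $i$ of a chain can reveal, beyond these, only index $i+1$, and only to an owner of link $i+1$. No device owns two consecutive links. By induction, a device therefore knows no index beyond $h_j+1$, and it knows $h_j+1$ only if it owns link $h_j+1$.

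Consequently, $h_j$ grows by at most one per round. It grows only if a packet from one of the two groups of chain $j$ retains coordinate $(j,h_j+1)$. Each such packet does so with conditional probability $\rho(t)$. Let $\sigma_m$ be the expected sum of $\rho(t)$ over all packets assigned to device $m$, so that $\sum_m\sigma_m=S_0$. After $T$ rounds,
\begin{equation}\label{eq:progress}
\E\sum_jh_j\le\min\Big\{kT,\ \sum_{m\text{ in a group}}\sigma_m\Big\}.
\end{equation}
Each chain coordinate unknown to the PS contributes at least $a^2/4$ to the error. Whenever the right side of \eqref{eq:progress} is at most $k\ell/2$, we thus have
\begin{equation}\label{eq:chain}
\E\|\theta(T)-\theta^*\|^2\ge\frac{k\ell a^2}8=\frac{kn^2g^2}{8\mu^2M^2\ell^2}=\frac{f^2g^2}{32\mu^2k\ell^2}.
\end{equation}

For an arbitrary scheme, take $n=\lfloor M/(2k)\rfloor$. Then $f\ge1/2$ and $g\ge H/3$, so \eqref{eq:chain} is at least $H^2/(1152\mu^2k\ell^2)$. The choice $k=1$, $\ell=2T$ gives the second term of \eqref{eq:lower}.

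For the third term, take $k=\min\{\lfloor M/2\rfloor,\lceil2S_0\rceil\}$ and $\ell=\lceil2S_0/k\rceil$, so that $2S_0\le k\ell\le5S_0$. If $k=\lceil2S_0\rceil$, then $\ell=1$ and $k\ell^2\le3S_0$. Otherwise $M/3\le k<2S_0$, so $\ell\le4S_0/k$ and $k\ell^2\le48S_0^2/M$. In both cases $k\ell^2\le48S_0^2/\min\{M,S_0\}$, which completes the proof of \eqref{eq:lower}.

For an update blind scheme, the numbers $\sigma_m$ do not depend on the instance. Take
\[
n=1,\qquad k=\max\Big\{1,\Big\lfloor\frac M2\Big(\frac HG\Big)^r\Big\rfloor\Big\},\qquad \ell=\Big\lceil\frac{4S_0}M\Big\rceil\le\frac{5S_0}M,
\]
and let the groups be the $2k$ devices with the smallest $\sigma_m$. Their total is at most $2kS_0/M\le k\ell/2$. By \eqref{eq:chain}, the error is at least $kg^2/(200\mu^2S_0^2)$.

If $\frac M2(H/G)^r\ge1$, then $g=G/3$ and $k\ge\frac M4(H/G)^r$. Otherwise $k=1$ and $g=\frac13H(M/2)^{1/r}$. In both cases $kg^2\ge\Lambda MH^2/36$. This proves \eqref{eq:blind}, and with it Theorem~\ref{thm:converse}.

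\end{document}
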